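# EXCHANGEABILITY IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

A method of combining predictors has a score formula if, on all data, its mean square error (MSE) is asymptotically a function of the empirical distribution of forecasts and binary outcomes. When the convergence is uniform or the function is continuous, we show that the score formulas are exactly the minimum MSEs over learnable classes of fixed rules. We then assume only that reordering $n$ observations changes the total squared error by $O(n/\log^\beta n)$. If the forecasts being combined take finitely many values and $\beta>2$, the total error must be a penalized least squares minimum, up to a remainder $o(n)$. This fails for $\beta=2$. If reordering changes the error by $O(n^\alpha)$, $0<\alpha<1$, the remainder is $O(n^{2\alpha/(1+\alpha)})$, and this order is sharp.

*Key words and phrases.* Combining forecasts, de Finetti's theorem, regret, mean square error.

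**1. Introduction and summary.** The setting is that of Foster (1991). Binary outcomes $R_1,R_2,\dots$ arrive one at a time. Before $R_i$ is seen, $d$ predictors issue a vector of forecasts $x_i\in X=[0,1]^d$. Both sequences are arbitrary. (Except where coordinates or distances in $X$ are used, $X$ may be any nonempty set.)

A *record* is a finite list $z=((x_1,R_1),\dots,(x_n,R_n))$. It has length $|z|=n$ and empirical distribution $P_z$, and it is *on* $Y\subset X$ if every $x_i$ lies in $Y$. A *method* $S$ turns $x_i$ and the record of earlier times into a forecast $S(i)\in[0,1]$. Put

$$L(S,z)=\sum_{i=1}^n (S(i)-R_i)^2,\qquad \overline Q(S,z)=L(S,z)/n .$$

A *rule* is a function $h:X\to[0,1]$, used as the method $S(i)=h(x_i)$. Its MSE is $\overline Q(h,P_z)$, where $\overline Q(h,P)=\int (h(x)-R)^2\,dP$. A *class* is a nonempty closed subset of the compact product space $[0,1]^X$. For a class $\mathscr H$, let

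$$F_{\mathscr H}(P)=\min_{h\in\mathscr H}\overline Q(h,P).$$

Foster's method has MSE at most $F_{\mathscr H}(P_z)+o(1)$, where $\mathscr H$ consists of the convex weightings of the forecasts. Its MSE is also at least $F_{\mathscr H}(P_z)$. So its forecasts depend on the order of the data, but in the limit its score does not. Which other methods behave like this, and what can their scores be? Could a method always have the average, or the median, of the $d$ individual MSEs?

DEFINITION. A function $F$ of empirical distributions is a *score formula* for $S$ if $\overline Q(S,z)-F(P_z)\to0$ along the initial segments $z$ of every infinite data sequence. It is *regular* if the convergence is uniform over all sequences, or if $F$ is uniformly continuous on the distributions supported by each fixed finite set.

DEFINITION. For finite $Y\subset X$, the *order effect* $\Delta_Y(n)$ of $S$ is the largest change in $L(S,z)$ that can be caused by rearranging a record $z$ on $Y$ of length at most $n$.

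This paper proves a converse to the theory of regret. Theorem 1 says that the regular score formulas are precisely the functions $F_{\mathscr H}$ for which $\mathscr H$ admits sublinear regret. Thus a method with such a formula is competing with the best rule in hindsight from some class, whether or not it was designed to. In particular, the average and the median are impossible.

Theorem 2 assumes no formula. Suppose the order effect is $O(\varphi(n))$, where $\varphi$ obeys mild growth conditions and

$$\int_1^\infty \varphi(t)^{1/2}\,t^{-3/2}\,dt<\infty. \tag{1}$$

Then, on each finite $Y$, the total error is a penalized least squares minimum plus an explicit remainder. Theorem 3 shows that neither (1) nor the order of the remainder can be improved when $\varphi$ is sublinear and $\varphi(t)/t^\alpha$ is nondecreasing for some $\alpha>0$.

The closest earlier work goes from algorithms to scores. Gofer and Mansour (2016), Blum, Gunasekar, Lykouris and Srebro (2018) and Guzmán, Mehta and Mortazavi (2021) show that following a regularized leader keeps the loss near that of the best action from below as well as from above. Cover (1965) characterized the attainable scores for absolute error, where our converse is false. Abernethy, Chen and Vaughan (2013) derive a potential for a market maker from path independence, but its convexity comes from a further axiom. For logarithmic loss, a zero order effect is exchangeability, and de Finetti (1937) represents the predictor as a mixture. Other relaxations of exchangeability are treated by Barber, Candès, Ramdas and Tibshirani (2023) and Battiston and Cappello (2026). We know of no earlier converse for squared error, and no earlier appearance of the threshold (1) in this problem.

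**2. Exploring score formulas.**

EXAMPLE. Forecast one minus the past frequency of ones. On any sequence whose frequency converges to $y$, the MSE tends to $1-3y(1-y)$. This is strictly convex, whereas every $F_{\mathscr H}$ is concave. So Theorem 1 depends on admitting *all* sequences.

EXAMPLE. Forecast 1 until the first zero, and $\frac12$ afterwards. This has the score formula equal to 0 when all outcomes are ones and to $\frac14$ otherwise. So regularity is needed too.

Call $\mathscr H$ *learnable with regret $r$* if $r(n)=o(n)$ is nonnegative and nondecreasing, and some method $A$ has $L(A,z)\le L(h,z)+r(|z|)$ for all $z$ and all $h\in\mathscr H$. Criteria for learnability are studied by Rakhlin, Sridharan and Tewari (2015). A *penalty* is a lower semicontinuous function $c$ from rules to $[0,\infty]$ with minimum zero. Write

$$\Phi_c(z)=\min_h\,\{L(h,z)+c(h)\}.$$

One observation raises $\Phi_c$ by at most the loss of the current minimizer. Hence following the minimizer never decreases $L-\Phi_c$, as is well known [see Guzmán, Mehta and Mortazavi (2021)].

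Foster's method follows the minimizer for $c(w)=w^Tw-1/d$ on the simplex of weights. This gives the lower bound quoted in Section 1. For other classes, following the minimizer can be too costly, and we alternate it with a safe method. De Rooij, van Erven, Grünwald and Koolen (2014) use such an alternation for a different purpose.

LEMMA 1. *Let $\mathscr H$ be learnable with regret $r$, and let $c$ be a penalty which is infinite outside $\mathscr H$. Then some method $S$ satisfies*

$$-1\le L(S,z)-\Phi_c(z)\le r(|z|)+1\quad\text{for all } z .$$

PROOF. The gap $L(S,z)-\Phi_c(z)$ starts at zero and moves by at most 1 per step. While it is negative, follow the minimizer. Whenever a run of nonnegative values begins, start a fresh copy of $A$ and follow it until the gap is negative again.

The gap can fall only from a nonnegative value, so it stays at least $-1$. It is below 1 whenever a copy of $A$ starts. Over a stretch $b$ handled by that copy, $\Phi_c$ rises by at least $\min_{\mathscr H}L(h,b)$. So the gap rises by at most $r(|b|)$. □

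The same proof works for absolute error. There it yields a predictor with mean error $\min(y,1-y)+o(1)$, where $y$ is the frequency of ones. Replacing each forecast $p$ by $1-p$ gives the formula $\max(y,1-y)$, which is not concave. The results below therefore depend on the curvature of the loss.

**3. Results.**

THEOREM 1. *A function $F$ is a regular score formula of some method if and only if $F=F_{\mathscr H}$ for a learnable class $\mathscr H$. The class is unique. If it is learnable with regret $r$, the method can be chosen so that $|L(S,z)-|z|F(P_z)|\le r(|z|)+1$ for all nonempty $z$.*

The proof follows four claims. In the first three, fix a method $S$ and a set $Y\subset X$ of $m$ points, and take all records and rules on $Y$. Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^Y$, and put $L^*(z)=\min_h L(h,z)$. If $x$ occurs $n_x$ times in $z$, then

$$L(h,z)-L^*(z)=\sum_{x:\,n_x>0}\frac1{n_x}\Bigl(\sum_{i:\,x_i=x}(R_i-h(x))\Bigr)^2. \tag{2}$$

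Write $L(S,w\mid z)=L(S,zw)-L(S,z)$ for the loss on $w$ when it comes after $z$.

The first claim says that any data can be ordered so that $S$ does little better than the best rule. It is a version of the usual randomized lower bound on regret [compare Vovk (2001)].

CLAIM A. *Let $z$ be any record, and let each $x$ occur at most $M$ times in $w$. Some rearrangement $w'$ of $w$ has*

$$L(S,w'\mid z)\ge L^*(w)-\tfrac m2\log(M+1).$$

PROOF. Group the entries of $w$ by $x$ and shuffle the groups independently. Consider a group of size $k\ge2$ with a fraction $y$ of ones. Let $\pi_j$ be the fraction of ones among its last $j$ entries. When $j$ entries remain, any forecast has conditional expected loss at least $\pi_j(1-\pi_j)$. Counting ordered pairs of unlike outcomes gives

$$E\,\pi_j(1-\pi_j)=\frac{j-1}{j}\,\frac{k}{k-1}\,y(1-y)\ge\Bigl(1-\frac1j\Bigr)y(1-y).$$

The expected loss on the group is thus at least $ky(1-y)-(1+\log k)/4$, which also holds for $k=1$. Sum over the groups and use $1+\log k\le2\log(k+1)$. □

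The second claim supplies data on which $S$ does little worse than the best rule. We let $S$ generate its own future, as in the predictive resampling of Fong, Holmes and Walker (2023). The supermartingale is a standard one [Chernov, Kalnishkan, Zhdanov and Vovk (2010)]. A *round* consists of $m$ observations, one at each point of $Y$.

CLAIM B. *Every record $z$ has an infinite continuation in rounds with the following property. For all $0\le s<t$, the loss of $S$ on the stretch $b_{s,t}$ formed by rounds $s+1,\dots,t$ is at most*

$$L^*(b_{s,t})+2m\log(t+1).$$

PROOF. Let each new outcome $R$ equal 1 with conditional probability $p$, the forecast of $S$. For $q\in[0,1]$,

$$(p-R)^2-(q-R)^2=2(q-p)(R-p)-(q-p)^2 .$$

Hoeffding's (1963) inequality $Ee^{\lambda(R-p)}\le e^{\lambda^2/8}$ shows that the exponential of twice this quantity has conditional mean at most 1. So if $\Lambda$ is the loss of $S$ on $b_{s,t}$, then $E\exp\{2(\Lambda-L(h,b_{s,t}))\}\le1$ for each fixed $h$.

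The minimum $L^*(b_{s,t})$ is attained on a fixed grid of at most $(t+1)^m$ rules. By Markov's inequality, the claim fails for a given $(s,t)$ with probability at most $(t+1)^{m-4m}\le(t+1)^{-3}$. Finally, $\sum_{t\ge1}t(t+1)^{-3}<1$. □

If order matters little, these two claims can be played against each other. As in Diaconis and Freedman (1980), we compare a short sample with a much longer one. Define

$$\rho(h,z)=L(S,z)-L(h,z),\qquad \Gamma(N)=\Delta_Y(3mN)+5m\log(2N+1).$$

Given $z$, fix a continuation from Claim B. Let $u_N(x)$ be the frequency of ones at $x$ in its first $N\ge1$ rounds. The next claim says that, among short records, $z$ nearly maximizes the regret of $S$ against $u_N$.

CLAIM C. *For every record $z'$ with $2(|z|+|z'|)\le N$,*

$$\rho(u_N,z')\le\rho(u_N,z)+\Gamma(N)+2(|z|+|z'|)^2/N. \tag{3}$$

*Also, if $2|z|\le N$, then*

$$2N\,\|u_{2N}-u_N\|^2\le\Gamma(N). \tag{4}$$

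PROOF. Write $b=b_{0,N}$ and $u=u_N$, so that $L^*(b)=L(u,b)$. Regard records as multisets. Let $a$ be the intersection of $z'$ and $b$, and let $e$ be the rest of $z'$. Let $w$ consist of $z$ together with $b$ minus $a$. Then $z'w$ is a rearrangement of $zbe$, of length at most $3mN$. Each $x$ occurs in $w$ between $N/2$ and $2N$ times.

Order $w$ by Claim A, with $z'$ as the past. Claims A and B give

$$L(S,z')+L^*(w)\le L(S,z)+L(u,b)+|e|+\Gamma(N).$$

Subtract the identity $L(u,z')+L(u,w)=L(u,z)+L(u,b)+L(u,e)$ to get

$$\rho(u,z')\le\rho(u,z)+\Gamma(N)+[L(u,w)-L^*(w)]+[\,|e|-L(u,e)].$$

Let $n_x,n'_x,a_x,e_x$ count the occurrences of $x$ in $z,z',a,e$. The residuals $R-u(x)$ at $x$ sum to zero over $b$. Over $w$, their sum is therefore at most $a_x+n_x$ in absolute value. By (2), the first bracket is at most $2\sum_x(a_x+n_x)^2/N$.

If $(x,R)$ lies in $e$, then $b$ has fewer than $n'_x$ copies of it, so $|R-u(x)|\ge1-n'_x/N$. The second bracket is therefore at most $2\sum_x e_xn'_x/N$. Since $a_x+e_x=n'_x$, we have $(a_x+n_x)^2+e_xn'_x\le(n_x+n'_x)^2$. This proves (3).

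For (4), apply Claim B to each half of $b_{0,2N}$, and compare with the ordering of $b_{0,2N}$ given by Claim A with $z$ as the past. This yields

$$L^*(b_{0,2N})-L^*(b_{0,N})-L^*(b_{N,2N})\le\Gamma(N).$$

By (2), the left side equals $2N\|u_{2N}-u_N\|^2$. □

CLAIM D. *Suppose that for every finite $Y$ and every $\varepsilon>0$ there are a method $S$ and a constant $C$ with*

$$|L(S,z)-|z|F(P_z)|\le\varepsilon|z|+C \tag{5}$$

*for all nonempty records on $Y$. Then $\mathscr H=\{h:\overline Q(h,P)\ge F(P)\text{ for all empirical }P\}$ is a class, and $F=F_{\mathscr H}$.*

PROOF. Fix empirical distributions $P,P_1,\dots,P_k$ and an integer $\lambda\ge1$. Let $Y$, of size $m$, contain all their $x$-values. Take $S$ from (5) with $\varepsilon=1/(25m\lambda^3)$.

Let $n$ be a large common multiple of the denominators of these distributions. Let $z$ have length $n$ and distribution $P$, and put $N=4\lambda^2n$. By (5), $\Delta_Y(3mN)\le6\varepsilon mN+2C$. So $\Gamma(N)\le n/\lambda$ for large $n$.

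With $z'$ empty, (3) gives $\rho(u_N,z)\ge-3n/(2\lambda)$. With $z'$ of length $\lambda n$ and distribution $P_j$, it gives $\rho(u_N,z')\le4n$. Using (5) again, for large $n$,

$$\overline Q(u_N,P)\le F(P)+2/\lambda,\qquad \overline Q(u_N,P_j)\ge F(P_j)-5/\lambda\quad(j\le k).$$

Extend $u_N$ to $X$ in any way. The rules satisfying these inequalities form a nonempty closed set. As $\lambda$ and $P_1,\dots,P_k$ vary, these sets have the finite intersection property. By compactness, some $h\in\mathscr H$ has $\overline Q(h,P)=F(P)$. Clearly $\mathscr H$ is closed. □

PROOF OF THEOREM 1. Sufficiency and the last assertion follow from Lemma 1, with $c=0$ on $\mathscr H$.

Let $F$ be a regular score formula for $S$. If the convergence is uniform, (5) is immediate. Otherwise $F$ has the stated continuity. Fix $Y$ and $\varepsilon$. The sequences on $Y$ form a compact metric space. It is the union over $k$ of the closed sets on which $|\overline Q-F|\le\varepsilon/2$ at all times $n\ge k$. By Baire's theorem there is a record $\sigma$ such that this inequality holds for every record $\sigma z$ on $Y$. By uniform continuity, $F$ is bounded on these distributions, and $|F(P_{\sigma z})-F(P_z)|\le\varepsilon/2$ once $z$ is long enough. So (5) holds for the method which runs $S$ as though $\sigma$ had come first. In both cases Claim D gives $F=F_{\mathscr H}$.

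Next we show that $\mathscr H$ is learnable. Let

$$V_n=\inf_A\,\sup_{|z|=n}\,\{L(A,z)-nF_{\mathscr H}(P_z)\}.$$

Suppose $V_n>\varepsilon n$ for infinitely many $n$. Then after any record $\sigma$ there are arbitrarily long $z$ with $L(S,z\mid\sigma)>\min_{\mathscr H}L(h,z)+\varepsilon|z|$. On $\sigma z$ the regret of $S$ exceeds $\varepsilon|z|-|\sigma|$. Repeating this with rapidly growing lengths builds a sequence on which $\limsup(\overline Q-F)\ge\varepsilon$, a contradiction. Hence $\limsup V_n/n\le0$. Now use methods within 1 of optimal on consecutive blocks of lengths $1,2,3,\dots$. The resulting regret is $o(n)$, uniformly.

For uniqueness, let $F=F_{\mathscr H'}$. Then $\mathscr H'\subset\mathscr H$. If $h\notin\mathscr H'$, there are a finite $Y$ and a $\delta>0$ such that $\|g-h\|\ge\delta$ on $Y$ for all $g\in\mathscr H'$. Let $P$ make $x$ uniform on $Y$, with a rational vector of conditional frequencies within $\delta/3$ of $h$. By (2), $\overline Q(h,P)<F_{\mathscr H'}(P)$. So $h\notin\mathscr H$. □

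Foster's formula depends only on the error cross-products

$$\Sigma(P)=\int(x-R\mathbf 1)(x-R\mathbf 1)^T\,dP ,$$

where $\mathbf 1$ is the vector of ones. We can list all continuous formulas of this kind.

COROLLARY. *Let $G$ be a continuous function of $d\times d$ matrices. Then $G(\Sigma(P))$ is a score formula of some method if and only if it equals $F_{\mathscr H}$ for a class whose members are convex weightings $w^Tx$ or the constant $\frac12$. If such a $G$ depends only on the diagonal, the formula is the minimum of a fixed nonempty selection from the $d$ individual MSEs and the number $\frac14$.*

PROOF. Such classes are learnable by Theorem 1 of Foster (1991), which gives regret $O(\log n)$ against all convex weightings of finitely many predictors. Lemma 1 then gives sufficiency.

Conversely, our Theorem 1 gives $G\circ\Sigma=F_{\mathscr H}$. By continuity this holds for all finitely supported distributions. Take $h\in\mathscr H$ and two such distributions $\mu,\mu'$ with $\Sigma(\mu)=\Sigma(\mu')$. Let $P$ make $x$ uniform on their $m$ $x$-values, with $P(R=1\mid x)=h(x)$. For every rule $g$,

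$$\overline Q(g,P)=\overline Q(h,P)+\|g-h\|^2/m,\qquad|\overline Q(g,\mu)-\overline Q(h,\mu)|\le2\|g-h\| .$$

Hence, as $t\downarrow0$,

$$F_{\mathscr H}((1-t)P+t\mu)=(1-t)\overline Q(h,P)+t\,\overline Q(h,\mu)+O(t^2).$$

The same expansion holds for $\mu'$, with the same left side, so $\overline Q(h,\mu)=\overline Q(h,\mu')$. Thus $(h(x)-R)^2$ integrates to zero against every finitely supported signed measure for which the total mass and $\Sigma$ vanish. By linear algebra,

$$(h(x)-R)^2=a+(x-R\mathbf 1)^TM(x-R\mathbf 1)$$

for a number $a$ and a symmetric matrix $M$.

Subtracting the cases $R=0$ and $R=1$ shows that $h(x)=h_0+w^Tx$. The case $R=0$ then gives $a=h_0^2$, $h_0w=0$ and $M=ww^T$. If $w=0$, the case $R=1$ gives $h_0=\frac12$. Otherwise $h_0=0$, and taking $R=1$, $x=\mathbf 1$ gives $w^T\mathbf 1=1$. Since $h\ge0$, we have $w\ge0$.

If $G$ depends only on the diagonal, run the argument with the diagonal of $\Sigma$. Then $M=ww^T$ is diagonal, so a nonzero $w$ is a vertex of the simplex. □

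We now drop the assumption that a formula exists. Call $\varphi:[1,\infty)\to[1,\infty)$ a *gauge* if $\varphi(1)=1$, $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing and $\log t=O(\varphi(t))$. A gauge is continuous. Let $\nu(n)\ge n$ be the solution of $\nu\varphi(\nu)=n^2$, and put

$$\tau(N)=\int_N^\infty\varphi(t)^{1/2}t^{-3/2}\,dt,\qquad\psi(n)=n\,\tau(\nu(n)),\qquad\psi(0)=0 .$$

Under (1), $\psi(n)/n$ decreases to zero, so $\psi$ is subadditive. Monotonicity of $\varphi$ gives $\psi(n)\ge2\varphi(\nu(n))$ for $n\ge1$. Typical orders of growth are as follows.

| Order effect $\varphi(n)$ | Remainder $\psi(n)$ |
|---|---|
| $\log n$ | $\log n$ |
| $n^\alpha$, $\ 0<\alpha<1$ | $n^{2\alpha/(1+\alpha)}$ |
| $n/\log^\beta n$, $\ \beta>2$ | $n/\log^{\beta/2-1}n$ |

THEOREM 2. *Let $\varphi$ be a gauge satisfying (1). Let $S$ be a method with $\Delta_Y(n)=O(\varphi(n))$ for every finite $Y$.*

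(i) *For each finite $Y$ there are a penalty $c$ on $[0,1]^Y$ and a constant $C$ such that*

$$|L(S,z)-\Phi_c(z)|\le C\psi(|z|)\quad\text{for all records } z \text{ on } Y .$$

(ii) *There is one class $\mathscr H$ such that $\overline Q(S,z)-F_{\mathscr H}(P_z)\to0$ as $|z|\to\infty$, uniformly over the records on any fixed finite $Y$.*

(iii) *Suppose also that moving each $x_i\in[0,1]^d$ by at most $\delta$ changes $\overline Q(S,z)$ by at most $\omega(\delta)+\gamma(|z|)$, where $\omega(\delta)\to0$ as $\delta\to0$ and $\gamma(n)\to0$. Then the convergence in* (ii) *is uniform over all records.*

PROOF. Fix $Y$. The constants below do not depend on any record. Since $\varphi(3mN)\le3m\varphi(N)$, we have $\Gamma(N)\le C_1\varphi(N)$.

Given $z$, let $N$ run through the powers of two with $N\ge2|z|$. Note that $\tau(N)-\tau(2N)\ge\frac12(\varphi(N)/N)^{1/2}$. By (4) and (1), $u_N$ converges to a rule $h_z$, and $\|u_N-h_z\|\le C_2\tau(N)$.

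Take any $z'$ with $k=|z|+|z'|\ge1$. Choose the power of two $N\in[2\nu(k),4\nu(k))$. Replacing $u_N$ by $h_z$ in (3) gives

$$\rho(h_z,z')-\rho(h_z,z)\le4C_1\varphi(\nu(k))+\varphi(\nu(k))+2C_2k\,\tau(\nu(k))\le C\psi(k).$$

By subadditivity, for all $z$ and $z'$,

$$\rho(h_z,z')-C\psi(|z'|)\le\rho(h_z,z)+C\psi(|z|). \tag{6}$$

Define

$$c(h)=\sup_{z'}\,\{\rho(h,z')-C\psi(|z'|)\}.$$

This is lower semicontinuous. It is nonnegative because $z'$ may be empty. By (6) it vanishes at $h_z$ when $z$ is empty. So $c$ is a penalty. Its definition gives $L(S,z)\le\Phi_c(z)+C\psi(|z|)$, while (6) gives

$$\Phi_c(z)\le L(h_z,z)+c(h_z)\le L(S,z)+C\psi(|z|).$$

This proves (i).

Let $\mathscr H_Y$ be the closure of $\{c<\infty\}$. Using finite nets of $\{c<\infty\}$, we see that $\Phi_c(z)/|z|-F_{\mathscr H_Y}(P_z)\to0$ uniformly. By (i), the same holds with $\overline Q(S,z)$ in place of $\Phi_c(z)/|z|$. In particular, $F_{\mathscr H_Y}(P_z)$ is the limiting MSE of $S$ when $z$ is repeated forever. It therefore does not depend on $Y$. Claim D, applied to this common function, proves (ii).

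For (iii), repeat a record and its perturbation forever. This shows that moving each $x_i$ by at most $\delta$ changes $F_{\mathscr H}(P_z)$ by at most $\omega(\delta)$. Round the $x_i$ to a finite $\delta$-net and apply (ii) to get

$$\limsup_{n\to\infty}\,\sup_{|z|=n}|\overline Q(S,z)-F_{\mathscr H}(P_z)|\le2\omega(\delta).$$

Now let $\delta\to0$. □

Every penalty can occur in (i). Running Foster's method for the constants 0 and 1 separately at each $x\in Y$ learns all rules on $Y$ with regret $O(\log n)$. Lemma 1 then realizes $\Phi_c$ within $O(\log n)$.

The remainder $\psi$ can be far larger than the order effect. The last theorem shows that this is unavoidable, even when $X$ is a single point, so that a rule is just a constant forecast.

THEOREM 3. *Let $\varphi$ be a gauge such that $\varphi(t)/t\to0$ and $\varphi(t)/t^\alpha$ is nondecreasing for some $\alpha>0$. Let $X$ be a single point. There is a method $S$ with order effect $O(\varphi(n))$ for which the following hold.*

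(i) *If (1) holds, then for every penalty $c$,*

$$\liminf_{n\to\infty}\ \max_{|z|=n}\frac{|L(S,z)-\Phi_c(z)|}{\psi(n)}\ge\frac1{2\pi}.$$

(ii) *If (1) fails, then on the sequence $1,1,1,\dots$ every point of $[0,1]$ is a limit point of the MSE of $S$. In particular, $S$ has no score formula, and $L(S,z)-\Phi_c(z)=o(|z|)$ fails for every penalty.*

PROOF. The method follows a slowly drifting schedule of forecasts, and sets its clock forward when the data disagree with the schedule.

Let $\eta(t)=(\varphi(t)/t)^{1/2}$ for $t\ge1$, and $\eta=1$ on $[0,1]$. Then $\eta$ is continuous and decreases to zero. Define

$$s(T)=2\int_0^T\eta(t)\,dt,\qquad\theta'(T)=\frac{\eta(T)}{1+T},\qquad g(T)=\frac{1+\sin\theta(T)}2 .$$

Take $\theta(\infty)=0$ if (1) holds, and $\theta(0)=0$ otherwise. The monotonicity of $\eta$ and $\varphi$ gives

$$2T\eta(T)\le s(T)\le4T\eta(T)\qquad(T\ge1). \tag{7}$$

Let $y(t)$ be continuous, with $y(0)=0$ and slope $R_i$ on $(i-1,i)$. Put

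$$T_t=\min\{T\ge t:\ |y(t)-g(T)t|\le s(T)\},\qquad p(t)=g(T_t),\qquad\xi(t)=y(t)-p(t)t .$$

These depend only on $t$ and $y(t)$. The method is $S(i)=p(i-1)$.

The function $s(T)-|y(t)-g(T)t|$ is 1-Lipschitz in $t$. For $T\ge t$ it increases in $T$ at rate at least $\eta(T)$, and it tends to infinity. So $T_t$ is finite and locally Lipschitz. On the open set $U=\{t:T_t>t\}$ we have $\xi(t)=\pm s(T_t)$, with locally constant sign. Differentiating this equation gives $\eta(T_t)|T_t'|\le|y'-p|$ almost everywhere on $U$. Off $U$, $T'_t=1$ almost everywhere. Hence, almost everywhere,

$$\Bigl|\frac d{dt}\theta(T_t)\Bigr|\le\frac{|y'(t)-p(t)|}{1+T_t}\ \text{ on } U,\qquad\frac d{dt}\theta(T_t)=\frac{\eta(t)}{1+t}\ \text{ off } U. \tag{8}$$

We first bound the order effect. By (8), $|p'(t)|\le1/(2+2t)$. So for $|z|=n$, $L(S,z)$ is within $1+\log n$ of

$$\int_0^n(y'-p)^2\,dt=y(n)-2p(n)y(n)+p(n)^2n+2\int_0^n\xi p'\,dt .$$

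The identity follows by differentiation, since $(y')^2=y'$. Only the last integral can depend on the order of the data. To estimate it, put

$$K(T)=\int_0^Ts(t)g'(t)\,dt,\qquad J(t)=\operatorname{sgn}\xi(t)\,\{K(T_t)-K(t)\}.$$

The factor in braces vanishes off $U$, and hence wherever $\xi=0$. So $J$ is locally Lipschitz. Almost everywhere on $U$, $J'=\xi p'\mp s(t)g'(t)$. Almost everywhere off $U$, $J'=0$ and $|\xi p'|\le s(t)|g'(t)|$. By (7),

$$\Bigl|\int_0^n\xi p'\,dt-J(n)\Bigr|\le\int_0^ns(t)|g'(t)|\,dt\le1+2\int_1^n\frac{\varphi(t)}t\,dt\le1+\frac{2\varphi(n)}\alpha .$$

Since $J(n)$ depends only on $n$ and $y(n)$, the order effect is $O(\varphi(n))$.

Suppose (1) holds. By (7), $s(\nu(n))\ge2n$, so $t\le T_t\le\nu(n)$ for all $t\le n$. Choose $t_0$ with $\theta(t_0)\ge-\pi/2$. Then $g$ increases on $[t_0,\infty)$. Also $\theta(T)\le-\tau(T)/2$ for $T\ge1$. Thus

$$p(t)\le g(\nu(n))\le\frac12-\frac{\tau(\nu(n))}{2\pi}\qquad(t_0\le t\le n).$$

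On the record of $n$ ones, it follows that $L(S,z)\ge n/4+\psi(n)/(2\pi)-O(1)$.

Let $c(h)=0$. If $h=\frac12$, then $\Phi_c(z)\le n/4$, and (i) follows because $\psi(n)\to\infty$. If $h\ne\frac12$, then $\Phi_c(z)\le n\min(h,1-h)^2$ on one of the two constant records. But $p(t)\to\frac12$, so $L(S,z)=n/4+o(n)$. The discrepancy is then of order $n$, and (i) follows because $\psi(n)=o(n)$.

Suppose (1) fails, and let all outcomes be ones. On $U$ we have $(1-p(t))t=s(T_t)$. By (7) and (8), for almost every $t\ge1$,

$$\Bigl|\frac d{dt}\theta(T_t)\Bigr|\le\frac{4\eta(t)}t .$$

So for each $\varepsilon>0$, $p$ varies by $o(1)$ over $[\varepsilon n,n]$. The MSE at time $n$ is therefore $(1-p(n))^2+o(1)$. Now $\theta(T_n)$ tends to infinity with increments tending to zero, so the limit points of the MSE fill $[0,1]$. Along this sequence $P_z$ is constant and $\Phi_c(z)/|z|$ converges, which gives the last assertion. □

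The gauge $\varphi(t)=t(1+\frac14\log t)^{-2}$ satisfies the hypotheses of Theorem 3 with $\alpha=\frac12$, and it violates (1). So an order effect $O(n/\log^\beta n)$ forces a least squares score on finite $Y$ exactly when $\beta>2$.

EXAMPLE. Theorem 2(ii) does not extend to all records without a condition like that in (iii), even if the order effect is zero. Let $p_0=\frac12$, and for $k\ge0$ let

$$p_{k+1}=\{1-(1-p_k)^2\}^{1/2},\qquad p_{-k}=1-p_k .$$

On seeing $x$, forecast $p_k$, where $k$ is the number of ones minus the number of zeros observed so far at that $x$. A step from $k$ to $k+1$ and a step back cost exactly 1 together. So the loss at $x$, after $n_0$ zeros and $n_1$ ones in any order, is

$$\min(n_0,n_1)+\sum_{0\le j<|n_1-n_0|}(1-p_j)^2 .$$

The sum is bounded, since $1-p_{j+1}\le(1-p_j)^2$. The class in Theorem 2(ii) is therefore $\mathscr H=\{0,1\}^X$. On a record in which no $x_i$ is repeated, $F_{\mathscr H}(P_z)=0$, while the method has MSE $\frac14$.
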